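\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{A Short Proof of R\'enyi Differential Privacy for Noisy Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy backtracking line search selects the step size of a private optimizer
by the sparse vector technique. Its main privacy theorem, due to Chen and Lee,
bounds the R\'enyi cost of a search by that of two Laplace mechanisms, however
many step sizes are tried. We give a short elementary proof, which yields a
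strictly smaller bound for every order and every division of the budget. The
proof confines the privacy loss to an interval and then bounds the exponential
function by its chord. The original argument omits a sum over the possible
outputs, and we show that the Gaussian statement derived by the same argument
is false. A separate short argument extends the Laplace bound to arbitrary
queries of bounded sensitivity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that a model is trained under differential privacy by minimizing
\[
  f(\vec w;D)=\sum_{\vec d\in D}f(\vec w;\vec d),
\]
where each record $\vec d$ contributes a loss in $[0,\Delta]$. Once a noisy
gradient $\vec g$ has been released, the update
$\vec w\gets\vec w-\eta\vec g$ still needs a step size. The algorithm
\textsc{NoisyBTLS} of Chen and Lee~\cite{CL} tries decreasing values of $\eta$
until a noisy Armijo test succeeds. It adds Laplace noise of scale
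$\Delta/\epsilon_1$ to the threshold and of scale $\Delta/\epsilon_2$ to each
test. Their main privacy theorem \cite[Theorem~2]{CL}, by which their optimizer
charges each search, states that the search satisfies R\'enyi differential
privacy (RDP) of every order $\alpha>1$ with parameter
\begin{equation}\label{eq:target}
  L_\alpha(\epsilon_1)+L_\alpha(2\epsilon_2),
  \qquad
  L_\alpha(x):=\frac1{\alpha-1}
  \log\frac{\alpha e^{(\alpha-1)x}+(\alpha-1)e^{-\alpha x}}{2\alpha-1}.
\end{equation}

The difficulty is that \eqref{eq:target} does not depend on the number of
tests. A R\'enyi divergence involves a sum over all stopping times $k$, whereas
the usual sparse vector argument changes variables differently for each $k$.
The calculation in \cite[Appendix~B]{CL} estimates a $(k+1)$-fold integral for
one fixed $k$ and leaves out the sum. This matters: the same calculation with
Gaussian noise leads to a false conclusion.

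We avoid R\'enyi integrals over the noise. All the Armijo queries share the
term $f(\vec w;D)$, and as a result the privacy loss lies in an interval of
length $\epsilon_1+2\epsilon_2$. This fact alone implies \eqref{eq:target}.

The paper makes three contributions:
\begin{itemize}
\item We prove \eqref{eq:target}, with strict inequality, for all
  $\alpha>1$ and $\epsilon_1,\epsilon_2>0$ (Theorem~\ref{thm:main}). The whole
  proof is Appendix~\ref{app:main}, and it invokes no earlier privacy result.
\item We show separately that \eqref{eq:target} holds for arbitrary queries of
  sensitivity $\Delta$, the generality in which the original argument is
  phrased (Theorem~\ref{thm:general}).
\item We disprove the Gaussian statement \cite[Theorem~3]{CL} and prove a
  corrected form (Theorem~\ref{thm:gauss}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:prelim}
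fixes notation, Section~\ref{sec:alg} states the results, and
Section~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}

The pure privacy analysis of the sparse vector technique shifts the threshold
and then the noise of the accepted query \cite{DR14,LSL}. Durfee~\cite{Durfee}
observed that the two directions of this comparison can have different costs.
He deduced a bounded range property for monotonic queries, and he also treated
more general query classes. His is the closest work to ours.
Lemma~\ref{lem:range} applies this idea to Armijo queries, which need not be
monotonic, and we claim no novelty for its method.

Bounded range was introduced by Durfee and Rogers~\cite{DR19}. Cesar and
Rogers~\cite{CR} showed that a privacy loss of range $\epsilon$ gives R\'enyi
divergence at most $\alpha\epsilon^2/8$. Harrison and Manurangsi~\cite{HM}
analyzed the worst case and found the optimal coefficient of $\alpha$. A bound
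linear in $\alpha$ does not imply \eqref{eq:target}, which stays bounded as
$\alpha\to\infty$. Ganev et al.~\cite{Ganev} give tight accounting for this
class and note that a single Laplace mechanism dominates it. That comparison
gives $L_\alpha(\epsilon_1+2\epsilon_2)$, which exceeds \eqref{eq:target}. Our
Lemma~\ref{lem:chord} begins with the chord inequality from Hoeffding's
lemma~\cite{Hoeffding}, the tool behind~\cite{CR}. It solves no extremal
problem, and one differentiation compares its conclusion with
\eqref{eq:target}.

Zhu and Wang~\cite{ZW} gave RDP bounds for the sparse vector technique with
general noise. Their Gaussian bounds contain a term that depends on the length
of the run; see also~\cite{LPB}. The upper bound in Theorem~\ref{thm:gauss} is
of this kind and is included for completeness. We know of no earlier complete
proof of \eqref{eq:target}.

\section{Preliminaries}
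\label{sec:prelim}

As in \cite{CL}, we write $D\sim D'$ when one dataset is obtained from the
other by adding a record.

\begin{definition}[R\'enyi Divergence]
For $\alpha>1$ and positive probability mass functions $P,Q$,
\[
  D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_kP(k)^\alpha Q(k)^{1-\alpha}.
\]
For densities the sum becomes an integral. We call $\log(P/Q)$ the
\emph{privacy loss}.
\end{definition}

\begin{definition}[Pure and R\'enyi Differential Privacy \cite{DR14,Mironov}]
Let $P,Q$ be the output distributions of a mechanism on $D,D'$. The mechanism
is $\epsilon$-DP if $P\le e^\epsilon Q$ for all $D\sim D'$. It is
$(\alpha,\epsilon)$-RDP if $D_\alpha(P\|Q)\le\epsilon$ for all $D\sim D'$.
\end{definition}

The following formulas are used only for Theorems~\ref{thm:general}
and~\ref{thm:gauss}.

\begin{proposition}[Translated Noise \cite{Mironov}]\label{prop:shift}
The divergence of order $\alpha$ between a distribution and its translate by
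$s$ is $L_\alpha(|s|/b)$ for the Laplace distribution $\Lap(b)$ of scale $b$,
and $\alpha s^2/(2\sigma^2)$ for $\mathcal N(0,\sigma^2)$.
\end{proposition}

\section{Algorithms and Guarantees}
\label{sec:alg}

We recall the algorithm and state its guarantees. The proofs are in the
appendices.

\subsection{Noisy Backtracking Line Search}

Algorithm~\ref{alg} is the search of \cite{CL}. The vectors $\vec w$ and
$\vec g$ are public or previously released, so they are held fixed. Throughout,
$0\le f(\cdot\,;\vec d)\le\Delta$.\footnote{The hypothesis is printed as
$|f|\le\Delta$ in \cite[Theorem~1]{CL}, but the proof there explicitly takes
$f\in[0,\Delta]$. Nonnegativity cannot be dropped; see the end of
Appendix~\ref{app:gauss}.}

\begin{algorithm}[ht]
\caption{\textsc{NoisyBTLS} \cite{CL}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $D$, $\vec w$, $\vec g$, initial step $\eta_0>0$,
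  constants $a,\beta\in(0,1)$, iteration limit $m$
\State Draw independent $Z\sim\Lap(\Delta/\epsilon_1)$ and
  $\nu_1,\dots,\nu_m\sim\Lap(\Delta/\epsilon_2)$
\For{$i=1,\dots,m$}
  \State $\eta_i\gets\beta^{i-1}\eta_0$, \quad
    $\vec w_i\gets\vec w-\eta_i\vec g$
  \State $q_i\gets f(\vec w;D)-f(\vec w_i;D)-a\eta_i\|\vec g\|_2^2$
  \If{$q_i+\nu_i\ge Z$} \Return $\eta_i$ \EndIf
\EndFor
\State \Return $0$
\end{algorithmic}
\end{algorithm}

We identify the output with the index $K$ of the accepted step, and put
$K=m+1$ if no step is accepted. For $D\sim D'$, let $q,q'\in\mathbb R^m$ be the
query vectors and let $P,Q$ be the distributions of $K$. Both are positive on
$\{1,\dots,m+1\}$.

\begin{theorem}\label{thm:main}
Let $\epsilon_1,\epsilon_2>0$ and $\epsilon=\epsilon_1+2\epsilon_2$. For every
$m$, every $\alpha>1$ and all $D\sim D'$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
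  D_\alpha(P\|Q)\;\le\;\frac4\alpha\log\cosh\frac{\alpha\epsilon}4
  \;<\;L_\alpha(\epsilon_1)+L_\alpha(2\epsilon_2).
\end{equation}
It is also $(\epsilon_1+\epsilon_2)$-DP.
\end{theorem}

Taking $\epsilon_1=\epsilon/2$ and $\epsilon_2=\epsilon/4$ gives Theorems~1
and~2 of \cite{CL}, both with smaller privacy parameters.

\subsection{Arbitrary Queries}

Theorem~\ref{thm:main} uses the form of the Armijo queries. The bound
\eqref{eq:target} remains true without it.

\begin{theorem}\label{thm:general}
Replace the queries of Algorithm~\ref{alg} by any queries such that
$\|q-q'\|_\infty\le\Delta$ whenever $D\sim D'$. The resulting mechanism is
$(\alpha,L_\alpha(\epsilon_1)+L_\alpha(2\epsilon_2))$-RDP for every $\alpha>1$.
\end{theorem}

\subsection{Gaussian Noise}

The Gaussian version of Algorithm~\ref{alg} draws
$Z\sim\mathcal N(0,\Delta^2\sigma_1^2)$ and
$\nu_i\sim\mathcal N(0,\Delta^2\sigma_2^2)$. Theorem~3 of \cite{CL} asserts the
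RDP parameter $\alpha/(2\sigma_1^2)+2\alpha/\sigma_2^2$ for every $m$. No bound
independent of $m$ is possible.

\begin{theorem}\label{thm:gauss}
Fix $\sigma_1,\sigma_2>0$ and $\alpha>1$. For the Gaussian version,
$D_\alpha(P\|Q)$ is unbounded as $m$, the loss and the neighboring datasets
vary. For each $m$,
\begin{equation}\label{eq:gauss}
  D_\alpha(P\|Q)\le\frac{\alpha}{2\sigma_1^2}+\frac{\alpha}{2\sigma_2^2}
  +\frac{\log(m+1)}{\alpha-1}.
\end{equation}
\end{theorem}

\subsection{Privacy Budget Tracking}

The guarantee for the full optimizer \cite[Theorem~4]{CL} passes the cost of
each search to general subsampling and composition results. We do not
re-examine that step. Theorem~\ref{thm:main} justifies the cost assigned to a
Laplace search before subsampling, and allows it to be lowered. Indeed, the
middle term of \eqref{eq:main} is at most $\alpha\epsilon^2/8$, whereas for
$\epsilon_1=2\epsilon_2$ the right side is asymptotic to $\alpha\epsilon^2/4$
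as $\epsilon\to0$.

\section{Conclusions}
\label{sec:concl}

The R\'enyi guarantee for Laplace line search follows from the range of its
privacy loss and the convexity of the exponential function. The range bound
holds for each output separately, so the number of outputs never enters. It
rests on the fact that a unit shift changes a Laplace tail by a bounded factor.
Gaussian tails lack this property, and the corresponding guarantee fails.

\begin{thebibliography}{99}
\bibitem{CL} C.~Chen and J.~Lee. Stochastic adaptive line search for
differentially private optimization. arXiv:2008.07978, 2020.
\bibitem{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of
differential privacy. \emph{Foundations and Trends in Theoretical Computer
Science}, 9(3--4), 2014.
\bibitem{LSL} M.~Lyu, D.~Su, and N.~Li. Understanding the sparse vector
technique for differential privacy. \emph{PVLDB}, 10(6), 2017.
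\bibitem{Durfee} D.~Durfee. Unbounded differentially private quantile and
maximum estimation. arXiv:2305.01177, 2023.
\bibitem{DR19} D.~Durfee and R.~Rogers. Practical differentially private
top-$k$ selection with pay-what-you-get composition. In \emph{NeurIPS}, 2019.
\bibitem{CR} M.~Cesar and R.~Rogers. Bounding, concentrating, and truncating:
Unifying privacy loss composition for data analytics. In \emph{ALT}, 2021.
\bibitem{HM} C.~Harrison and P.~Manurangsi. Exact zCDP characterizations for
fundamental differentially private mechanisms. arXiv:2510.25746, 2025.
\bibitem{Ganev} G.~Ganev, V.~Doroshenko, A.~Ganesh, J.~F.~Gomez, R.~McKenna,
and B.~Kulynych. Tight end-to-end accounting for differentially private
synthetic data. arXiv:2610.17249, 2026.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association},
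58(301), 1963.
\bibitem{ZW} Y.~Zhu and Y.-X.~Wang. Improving sparse vector technique with
Renyi differential privacy. In \emph{NeurIPS}, 2020.
\bibitem{LPB} J.~Lebensold, D.~Precup, and B.~Balle. On the privacy of
selection mechanisms with Gaussian noise. In \emph{AISTATS}, 2024.
\bibitem{Mironov} I.~Mironov. R\'enyi differential privacy. In \emph{IEEE CSF},
2017.
\bibitem{DRS} J.~Dong, A.~Roth, and W.~J.~Su. Gaussian differential privacy.
\emph{Journal of the Royal Statistical Society, Series B}, 84(1), 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In all the proofs we divide the queries and the noise by $\Delta$, and so take
$\Delta=1$.

\begin{lemma}[Range of the Privacy Loss]\label{lem:range}
There is $c\in[0,1]$ such that, for all $k$,
\[
  -(1-c)\epsilon_1-\epsilon_2\;\le\;\log\frac{P(k)}{Q(k)}
  \;\le\;c\epsilon_1+\epsilon_2.
\]
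\end{lemma}

\begin{proof}
If $D'=D\cup\{\vec d\}$, then
$q_i'-q_i=f(\vec w;\vec d)-f(\vec w_i;\vec d)$. With $c=f(\vec w;\vec d)$ this
gives
\begin{equation}\label{eq:diff}
  c-1\le q_i'-q_i\le c\qquad\text{for all }i.
\end{equation}
Exchanging $D$ and $D'$ replaces $c$ by $1-c$ in \eqref{eq:diff}. It therefore
suffices to deduce the upper bound from \eqref{eq:diff}.

Given $Z=z$, the output $k$ has probability
\begin{equation}\label{eq:prod}
  p_q(k\mid z)=\Pr[\nu_k\ge z-q_k]\prod_{i<k}\Pr[\nu_i<z-q_i],
\end{equation}
where the first factor is omitted for $k=m+1$. Replacing $(q,z)$ by $(q',z+c)$
raises each $z-q_i$ by an amount in $[0,1]$. No factor with $i<k$ decreases.
The first factor keeps at least $e^{-\epsilon_2}$ times its value, because the
density of $\nu_k$ does so under such a shift. Likewise the density $\varphi$
of $Z$ satisfies $\varphi(z)\le e^{c\epsilon_1}\varphi(z+c)$. Hence
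\[
  P(k)=\int p_q(k\mid z)\varphi(z)\diff z
  \le e^{c\epsilon_1+\epsilon_2}\int p_{q'}(k\mid z+c)\varphi(z+c)\diff z
  =e^{c\epsilon_1+\epsilon_2}Q(k).\qedhere
\]
\end{proof}

\begin{lemma}[Range to RDP]\label{lem:chord}
If $\log(P/Q)$ takes values in an interval of length $2t$, then
$D_\alpha(P\|Q)\le2G(t)$, where
\[
  G(t):=\int_0^t\tanh\frac{\alpha x}2\diff x
  =\frac2\alpha\log\cosh\frac{\alpha t}2.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\alpha-1$ and write $\log(P/Q)=\mu+Y$, with $\mu$ constant and
$|Y|\le t$. Expectations are under $P$. We may assume $P\ne Q$. Then $Y$ is not
constant, so $\E Y=t\tanh y$ for some real $y$. For every real $s$, convexity
gives $e^{sY}\le\cosh(st)+(Y/t)\sinh(st)$, and thus
\[
  \E e^{sY}\le\frac{\cosh(y+st)}{\cosh y}.
\]
Since $\E[Q/P]=1$, we have $\mu=\log\E e^{-Y}$. Using $s=\lambda$ and $s=-1$,
\begin{align*}
  D_\alpha(P\|Q)=\frac1\lambda\log\E e^{\lambda Y}+\log\E e^{-Y}
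  &\le\frac1\lambda\log\frac{\cosh(y+\lambda t)}{\cosh y}
     +\log\frac{\cosh(y-t)}{\cosh y}\\
  &=\int_0^t\bigl[\tanh(y+\lambda x)-\tanh(y-x)\bigr]\diff x.
\end{align*}
The integrand is the increase of $\tanh$ over an interval of length $\alpha x$.
As $\tanh'$ is even and decreasing on $[0,\infty)$, this increase is largest
for the interval centered at $0$, where it equals $2\tanh(\alpha x/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:range} gives $(\epsilon_1+\epsilon_2)$-DP and places the privacy
loss in an interval of length $\epsilon$. For $x>0$ and
$u=e^{-(2\alpha-1)x}$,
\[
  L_\alpha'(x)=\frac{1-u}{1+(1-1/\alpha)u}>\frac{1-u}{1+u}
  =\tanh\frac{(2\alpha-1)x}2>G'(x).
\]
Both $L_\alpha$ and $G$ vanish at $0$, so $G<L_\alpha$ on $(0,\infty)$. By
Lemma~\ref{lem:chord} and the convexity of $G$,
\[
  D_\alpha(P\|Q)\le2G(\epsilon/2)\le G(\epsilon_1)+G(2\epsilon_2)
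  <L_\alpha(\epsilon_1)+L_\alpha(2\epsilon_2).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

We show that every test between $P$ and $Q$ is matched by a test on two Laplace
variables. The passage from tests to divergences at the end is the standard
one associated with Blackwell's comparison of experiments; see \cite{DRS}.

\begin{proof}
Put $b=2\epsilon_2$. If $\|r-r'\|_\infty\le\theta$, replacing $(r,z)$ by
$(r',z+\theta)$ raises each $z-r_i$ by an amount in $[0,2\theta]$. As before,
\eqref{eq:prod} gives
\begin{equation}\label{eq:shift}
  p_r(k\mid z)\le e^{b\theta}p_{r'}(k\mid z+\theta).
\end{equation}
Fix a set $S$ of outputs, and let $u(z)=\sum_{k\in S}p_q(k\mid z)$ and
$v(z)=\sum_{k\in S}p_{q'}(k\mid z)$. For $\theta\in[0,1]$, the vector
$r=(1-\theta)q+\theta q'$ is within $\theta$ of $q$ and within $1-\theta$ of
$q'$. Apply \eqref{eq:shift} to $p_r(k\mid z-\theta)$, comparing with $q$ for
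$k\notin S$ and with $q'$ for $k\in S$. Summing over $k$ gives
\begin{equation}\label{eq:interp}
  1\le e^{b\theta}\bigl(1-u(z)\bigr)+e^{b(1-\theta)}v(z+1-2\theta).
\end{equation}
Let $F$ be the distribution function of $\Lap(1)$, and let $\theta(x)$ be the
point of $[0,1]$ nearest to $x/b$. Then
\begin{equation}\label{eq:ident}
  1=e^{b\theta(x)}\bigl(1-F(x)\bigr)+e^{b(1-\theta(x))}F(x-b).
\end{equation}
Indeed, the two terms are $1-e^x/2$ and $e^x/2$ for $x\le0$, are both $1/2$ for
$0\le x\le b$, and are $e^{b-x}/2$ and $1-e^{b-x}/2$ for $x\ge b$. Comparing
\eqref{eq:interp} with \eqref{eq:ident},
\[
  F(x)\le u(z)\quad\Longrightarrow\quad
  F(x-b)\le v\bigl(z+1-2\theta(x)\bigr).
\]

Let $X\sim\Lap(1)$ be independent of $Z$. Let $\mu_0$ and $\mu_1$ be the
densities of $(X,Z)$ and $(X-b,\,Z+1-2\theta(X))$; they do not depend on $S$.
Put $R=\{(x,z):F(x)\le v(z)\}$. Since $F(X)$ is uniform on $[0,1]$,
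\[
  Q(S)=\int_R\mu_0,\qquad P(S)=\Pr[F(X)\le u(Z)]\le\int_R\mu_1.
\]
For $\gamma>0$, the choice $S=\{k:P(k)>\gamma Q(k)\}$ gives
$\sum_k(P(k)-\gamma Q(k))_+\le\int(\mu_1-\gamma\mu_0)_+$. Integrate this using
the identity
\[
  A^\alpha B^{1-\alpha}
  =\alpha(\alpha-1)\int_0^\infty(A-\gamma B)_+\,\gamma^{\alpha-2}\diff\gamma
  \qquad(A,B>0)
\]
to obtain $D_\alpha(P\|Q)\le D_\alpha(\mu_1\|\mu_0)$. Finally,
$\mu_0(x,z)=F'(x)\varphi(z)$ and $\mu_1(x,z)=F'(x+b)\varphi(z-s(x))$, where
$s(x)=1-2\theta(x+b)\in[-1,1]$. Integrate $\mu_1^\alpha\mu_0^{1-\alpha}$ first
in $z$ and then in $x$. Since $L_\alpha$ is increasing,
Proposition~\ref{prop:shift} gives
$D_\alpha(\mu_1\|\mu_0)\le L_\alpha(\epsilon_1)+L_\alpha(b)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

\begin{proof}
For any two distributions $U,V$ and any event $E$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
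  U(E)^\alpha V(E)^{1-\alpha}\le e^{(\alpha-1)D_\alpha(U\|V)}.
\end{equation}

\emph{Unboundedness.} Choose $\vec g\ne0$ with $a\eta_0\|\vec g\|_2^2\le1$. The
points $\vec w,\vec w_1,\dots,\vec w_m$ are distinct, so we may prescribe
losses in $[0,1]$ at them freely. We use three types of record:
\[
\begin{array}{c|c|l}
 & \text{loss at }\vec w & \text{loss at }\vec w_i\\ \hline
 \vec d_0 & 1 & 1-a\eta_i\|\vec g\|_2^2\\
 \vec d_1 & 0 & 1\\
 \vec d_* & 0 & 1\text{ for odd }i,\quad 0\text{ for even }i.
\end{array}
\]
Let $D$ consist of $\vec d_0$ and $n$ records of type $\vec d_1$, and let
$D'=D\cup\{\vec d_*\}$. Then $q_i=-n$ for all $i$, while $q_i'=-n-1$ for odd
$i$ and $q_i'=-n$ for even $i$. Let $E$ be the event that $K\le m$ and $K$ is
odd. Put $h=\Pr[\nu_1\ge Z+n\mid Z]$ and $h'=\Pr[\nu_1\ge Z+n+1\mid Z]$. Then
\[
  \lim_{m\to\infty}P(E)=\E\sum_{j\ge0}(1-h)^{2j}h=\E\frac1{2-h}\ge\frac12,
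  \qquad
  Q(E)\le\E\sum_{j\ge0}(1-h)^jh'=\E\frac{h'}h.
\]
For Gaussian tails, $h'/h\to0$ as $n\to\infty$ for each value of $Z$, and
$h'/h\le1$. Hence $Q(E)\to0$ uniformly in $m$, by dominated convergence. For
each $n$, choose $m$ so that $P(E)\ge1/3$. Then \eqref{eq:holder} forces
$D_\alpha(P\|Q)\to\infty$.

\emph{Upper bound.} We use the change of variables of \cite{CL,ZW} and keep
the sum over outputs. Fix $k$, and take $c$ as in \eqref{eq:diff}. Let $V$ be
the law of $(Z,\nu_1,\dots,\nu_m)$. Let $U$ be its law after adding $c$ to $Z$
and, if $k\le m$, adding $1$ to $\nu_k$. This translation takes every noise
vector that produces $k$ on $D$ into the set $E_k$ of those that produce $k$ on
$D'$. Thus $P(k)\le U(E_k)$ and $Q(k)=V(E_k)$. By \eqref{eq:holder} and
Proposition~\ref{prop:shift},
\[
  P(k)^\alpha Q(k)^{1-\alpha}
  \le\exp\Bigl((\alpha-1)
  \Bigl(\frac\alpha{2\sigma_1^2}+\frac\alpha{2\sigma_2^2}\Bigr)\Bigr).
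\]
Summing over the $m+1$ outputs proves \eqref{eq:gauss}.
\end{proof}

\paragraph{Signed losses.}
A similar construction shows that \eqref{eq:target} fails for Laplace noise if
only $|f|\le1$ is assumed. Take $D=\{\vec d_0\}$, so that $q=0$. Add a record
with loss $1$ at $\vec w$ and $\vec w_m$, and loss $-1$ at the other
$\vec w_i$, so that $q'=(2,\dots,2,0)$. For $z\ge0$,
\[
  p_q(m\mid z)\varphi(z)
  =e^{2\epsilon_1+2\epsilon_2}\,p_{q'}(m\mid z+2)\varphi(z+2).
\]
The integral of either side over $z<0$ is $O(2^{-m})$, and its integral over
$z\ge0$ is at least a constant times $(3/4)^m$. Hence
$\log(P(m)/Q(m))\to2\epsilon_1+2\epsilon_2$. For large $m$ and then large
$\alpha$, the divergence exceeds $\epsilon_1+2\epsilon_2$, which is an upper
bound for \eqref{eq:target} because $L_\alpha(x)\le x$.

\end{document}
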